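\documentclass[conference,10pt,twocolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{What Equidistant Nodes Can Compute: Complexity of Mixed Equilibrium in Two-Player Diffusion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the competitive diffusion game, a node that is strictly closer to the seeds of one player adopts that player's type. The game therefore differs from a Voronoi game only at equidistant nodes, and we ask how much these nodes can matter. We consider two players whose common seed budget is part of the input, and exact mixed Nash equilibria. We show that over undirected, unweighted networks of diameter two the game simulates every symmetric two-player game with polynomially bounded integer payoffs given by a Boolean circuit, up to an exponentially small error in the equilibrium conditions. As a result, it is EXP-hard to tell whether the expected fraction of adopters is at least 99\% in every equilibrium or at most 1\% in every equilibrium. This rules out a polynomial-time algorithm without any complexity assumption. Furthermore, deciding whether some equilibrium attains a given social welfare is NEXP-complete, and there are $n$-node networks on which every equilibrium mixes over $2^{n^{\Omega(1)}}$ seed sets. When utilities are sums of node terms determined by distances, the same decision problem lies in $\Sigma_2^p$ and $n^2+1$ seed sets suffice. Finally, we show that existence of a pure equilibrium in the diffusion game is $\Sigma_2^p$-complete, and that with one seed per player finding a mixed equilibrium is PPAD-complete.
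\end{abstract}

\begin{keywords}
Competitive diffusion game, mixed-strategy Nash equilibrium, Voronoi game, circuit game, EXP-hardness, social welfare.
\end{keywords}

\section{Introduction}
The choice of a few individuals from whom a product should spread is a basic problem in the study of social networks \cite{kkt}, and it becomes a game when rival firms choose simultaneously \cite{gk}, \cite{tam}. One of the simplest such games is the competitive diffusion game of Alon, Feldman, Procaccia and Tennenholtz \cite{afpt}. Each type advances by one edge per time step, and a node reached by two types at once turns gray and transmits nothing.

Most work on this model concerns pure equilibria with one seed per player. For two players they exist on trees \cite{sm}, but may fail to exist on graphs of diameter two \cite{ths}. Further graph classes are treated in \cite{bft}, \cite{enomoto} and \cite{fukuzono}, and mixed safety strategies on trees in \cite{jv}. Etesami and Ba\c{s}ar \cite{eb} showed that deciding the existence of a pure equilibrium is NP-hard, and Ito et al.\ \cite{ito} strengthened this to W[1]-hardness in the number of players. Both reductions need many players, since for two players with one seed each, exhaustive search takes polynomial time. For two firms choosing seed sets in the related linear threshold model, existence of a pure equilibrium is coNP-hard \cite{tam}.

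Our starting point is Lemma~1 of \cite{eb}, by which distances to the seeds determine the final type of every node that is not equidistant from the two players. This led its authors to compare the game with the Voronoi game \cite{dt}, and to adapt their hardness proof from that setting. At the same time, they point to the equidistant nodes as the source of difficulty in the analysis. It is then natural to ask whether these nodes are only a technical obstacle, or whether they make the diffusion game harder than its distance-based counterparts.

In this paper we show that they change the game drastically. We work with two players who choose sets of at most $k$ seeds. Over networks of diameter two, where every node not in or adjacent to the (nonempty) seed sets is equidistant, the diffusion can evaluate an arbitrary Boolean circuit on the two strategies and distribute almost the whole network according to the output (Theorem~\ref{thm:sim}). When $k$ is part of the input, it follows that even a crude estimate of the welfare of any one exact mixed equilibrium is EXP-hard to obtain, that deciding whether some equilibrium attains a given welfare is NEXP-complete, and that all equilibria may need $2^{n^{\Omega(1)}}$ seed sets (Theorem~\ref{thm:main}). In contrast, the Voronoi game and the two games that bound the diffusion game in the lemma of \cite{eb} have equilibria of polynomial support, and their welfare problem lies in $\Sigma_2^p$ (Proposition~\ref{prop:dist}). To our knowledge, these are the first hardness results for mixed equilibria of this game, and the first unconditional lower bound on the time needed to solve it.

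The closest results of this strength concern games whose input is itself a circuit or a formula. For zero-sum circuit games, deciding the value is EXP-complete \cite{fks}. For general two-player circuit games, Schoenebeck and Vadhan \cite{sv} proved that existence of a pure equilibrium is $\Sigma_2^p$-complete and that existence of an equilibrium with guaranteed payoffs is NEXP-complete; see \cite{io} for Boolean games. Embedding circuits in local dynamics is also a standard technique (see \cite{mr} for a recent example). The difficulty here is that there are no directed edges, weights or preassigned states, that a player may seed inside the circuit or on top of the opponent, and that the nodes of the circuit count toward the utilities.

The paper is organized as follows. Section~\ref{sec:model} defines the games. Section~\ref{sec:dist} treats utilities determined by distances. Section~\ref{sec:sim} proves the simulation theorem. We apply it to equilibrium welfare in Section~\ref{sec:hard}, and to pure equilibria and single seeds in Section~\ref{sec:pure}. Section~\ref{sec:concl} concludes. The Appendix shows that our welfare gap requires nodes of large degree.

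\textbf{Notations and Conventions}: We write $[n]=\{1,\ldots,n\}$, and $\ind{P}$ for the indicator of a statement $P$. A network $\G=(V,\mathcal{E})$ is an undirected, unweighted graph with $n$ nodes. The distance from a node $v$ to a set $S$ is $d(v,S)$, with $d(v,\emptyset)=\infty$. Utilities are extended to mixed strategies by expectation, and $\pi\mu$ is the image of a distribution $\mu$ under a map $\pi$. Unless qualified, ``equilibrium'' means an exact Nash equilibrium in mixed strategies, not necessarily symmetric.

\section{Diffusion Games and Circuit Games}\label{sec:model}
In this section we recall the diffusion game with seed sets \cite{afpt}, \cite{eb}, and define the games that it will simulate.

\subsection{Game Model}
An instance is a network $\G$ and a budget $k\le n$. Players $A$ and $B$ choose sets $S,T\subseteq V$ of at most $k$ nodes. At time $0$ the nodes of $S\setminus T$ have type $A$, those of $T\setminus S$ have type $B$, those of $S\cap T$ are gray, and all others are white. Only white nodes ever change:
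\begin{itemize}
\item If exactly one type occurs among the neighbors of a white node at time $t$, it adopts that type at time $t+1$.
\item If both types occur, it is gray at time $t+1$.
\end{itemize}
The utility $U(S,T)$ of $A$ is the final number of nodes of type $A$. By symmetry the utility of $B$ is $U(T,S)$. The social welfare is $W(S,T)=U(S,T)+U(T,S)\le n$.

The following is the form of \cite[Lemma 1]{eb} that we need.

\begin{lemma}\label{lem:dist}
If $d(v,S)<d(v,T)$, then $v$ adopts $A$. If $v$ adopts $A$, then $d(v,S)\le d(v,T)$.
\end{lemma}
\begin{proof}
Let $v_0,\ldots,v_t=v$ be a shortest path from $S$, with $t<d(v,T)$. Then $d(v_i,T)>i$, so $v_i\notin T$ and $v_i$ has no neighbor of type $B$ before time $i$. By induction $v_i$ adopts $A$ at time $i$. Exchanging the players gives the second claim.
\end{proof}

\subsection{Circuit Games}
\begin{definition}
A \emph{circuit game} has a strategy set $X=[q]^\ell$, common to two players, and a function $u:X\times X\to[K]$ given by a Boolean circuit. At the profile $(x,y)$ the players receive $u(x,y)$ and $u(y,x)$. The size of the game is $q+\ell+K$ plus the size of the circuit.
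\end{definition}

\begin{definition}
A pair of mixed strategies is a \emph{$\delta$-equilibrium} if each pure strategy in the support of either player earns within $\delta$ of a best response against the other player's mixed strategy.
\end{definition}

This is the well-supported notion of approximate equilibrium.

\section{Games Determined by Distances}\label{sec:dist}
In this section we describe what happens when equidistant nodes are allocated by a fixed rule.

\begin{definition}
In a \emph{distance game} the strategies are as in the diffusion game, and the utility of playing $S$ against $T$ is $\sum_{v}\theta(v,d(v,S),d(v,T))$, where $\theta$ is a given table of rationals.
\end{definition}

Counting a strictly closer node as $1$, a farther node as $0$ and an equidistant node as $\frac12$ gives the Voronoi game. Replacing $\frac12$ by $0$ or by $1$ gives the lower and upper bounds on $U$ in Lemma~\ref{lem:dist}. The next proof is the low-rank argument of Lipton, Markakis and Mehta \cite{lmm}.

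\begin{proposition}\label{prop:dist}
For every equilibrium of a distance game there is one with the same utilities in which each player uses at most $n^2+1$ seed sets. Deciding whether some equilibrium has total utility at least a given rational number is in $\Sigma_2^p$.
\end{proposition}
\begin{proof}
Let $\chi(S)$ have entries $\ind{d(v,S)=t}$ for $v\in V$ and $t\in\{0,\ldots,n-1,\infty\}$. These vectors lie in an affine space of dimension $n^2$, and the utilities are bilinear in $\chi(S)$ and $\chi(T)$. By Carath\'eodory's theorem, each mixed strategy can be replaced by one that uses at most $n^2+1$ members of its support and has the same mean of $\chi$. This preserves best responses and utilities.

Once such supports are fixed, the equilibrium conditions and the welfare bound are linear in the probabilities and the two equilibrium utilities. The system has polynomially many variables and coefficients of polynomial length. If it is feasible, it has a solution of polynomial length, regardless of the number of inequalities. We guess the supports and this solution, and check all deviations with a universal quantifier.
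\end{proof}

\section{Simulation of Circuit Games over Networks of Diameter Two}\label{sec:sim}
In this section we turn a circuit game into a diffusion game. We first outline the stages. Strategies are encoded by \emph{legal} seed sets, with enough redundancy to survive collisions between the players. A layered graph, the \emph{core}, evaluates $u$ on two legal sets and pays each player through long paths (Lemma~\ref{lem:core}). We then add nodes that do not disturb the core under legal play (Lemma~\ref{lem:legal}), but penalize an illegal player (Lemma~\ref{lem:illegal}). This last stage has the same purpose as the extension in \cite[Lemma 2]{eb}. That extension makes the permitted seeds worth more than the whole original graph, whereas we need the payments to occupy almost all of the network.

Fix a circuit game, an integer $m\ge1$, and $\eps\le\frac12$ with $1/\eps$ a positive integer. Put
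\begin{align*}
k&=\ell m, & \eta&=\eps/(48K),\\
R&=k/\eta, & M&=2K(6k+2K)/\eta .
\end{align*}
Another integer $L\ge2$ will be chosen last, and $\Lambda=ML/(2K)$. In this section ``polynomial'' refers to the size of the game, $m$ and $1/\eps$.

\subsection{Legal Seed Sets}
Each of the $\ell$ coordinates of $X$ receives $m$ \emph{slots}. Slot $i$ is a set $H_i$ of $qR$ nodes called \emph{hubs}, one for each \emph{symbol} in $[q]$ and each \emph{tag} in $[R]$. Let $H$ be the set of all hubs, and $H_{i,a}$ the set of hubs in $H_i$ with symbol $a$.

A seed set $S$ is \emph{legal} if it consists of one hub from each slot, and its $m$ hubs in each coordinate have the same symbol. These symbols define $\pi(S)\in X$.

For slots $i,i'$ of the same coordinate, possibly equal, and $a\in[q]$, we call the set $H_{i,a}\cup(H_{i'}\setminus H_{i',a})$ a \emph{test}. Tests have two properties:
\begin{itemize}
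\item[(T1)] A legal set meets every test in exactly one hub.
\item[(T2)] An illegal set of at most $k$ nodes misses some test.
\end{itemize}
The first is immediate. For the second, the tests with $i=i'$ are the $k$ slots, so a set meeting all tests consists of one hub per slot. If it has symbol $a$ in slot $i'$ and another symbol in slot $i$ of the same coordinate, it misses the test of $(i,i',a)$.

A pair $(S,T)$ of legal sets is \emph{readable} if every coordinate has a slot in which $S$ and $T$ use different hubs. In that case $S\setminus T$ determines $\pi(S)$, and $T\setminus S$ determines $\pi(T)$. Define
\[
w(S,T)=\begin{cases}u(\pi(S),\pi(T)) & \text{if $(S,T)$ is readable,}\\ 1&\text{otherwise.}\end{cases}
\]
This number can be computed from $(S\setminus T,T\setminus S)$ in polynomial time.

For $x\in X$, let $\sigma_x$ be the mixed strategy that plays a legal set with symbols $x$ and independent uniform tags. If $S$ is drawn from $\sigma_x$ and $T$ is a fixed seed set, then
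\begin{equation}\label{eq:meet}
\mathbb{P}(S\cap T\ne\emptyset)\le k/R=\eta .
\end{equation}
If $T$ is legal, then also
\begin{equation}\label{eq:read}
\mathbb{P}\big((S,T)\text{ is not readable}\big)\le \ell R^{-m}\le \frac{\eps^m}{4K}.
\end{equation}

\subsection{The Core}
\begin{lemma}\label{lem:core}
There are a graph $\Gamma$ containing $H$ and an integer $E$ with the following properties.
\begin{itemize}
\item[(i)] $\Gamma$ contains $2K$ disjoint \emph{prize paths} of $\Lambda$ nodes each, which neither contain nor are adjacent to hubs. Apart from the path edges, the only edges at a prize path join its first node to nodes outside all prize paths. The rest of $\Gamma$ does not depend on $L$ and can be built in polynomial time.
\item[(ii)] Let $S\ne T$ be legal, and run the diffusion on $\Gamma$ with all unseeded hubs gray from the start. Then $\Lambda w(S,T)$ nodes of the prize paths adopt $A$, and $E-M|S\setminus T|$ other nodes end with type $A$.
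\end{itemize}
\end{lemma}
\begin{proof}
The graph will be layered, with layer $0$ equal to $H$ and edges only between consecutive layers. Identify $A$ with $+1$ and $B$ with $-1$. For arguments in $\{-1,0,1\}$, let
\[
f(y_1,\ldots,y_d)=\ind{\exists i:y_i=1}-\ind{\exists i:y_i=-1}.
\]
The \emph{value} of a hub $h$ is $\xi_h=\ind{h\in S}-\ind{h\in T}$. The value of a node in layer $t\ge1$ is $f$ applied to the values of its neighbors in layer $t-1$. Call the node \emph{settled} if one of those neighbors has nonzero value.

A node in layer $t$ is white before time $t$. Hence, by induction on $t$, at time $t$ it has the type given by its value if that is nonzero, it is gray if it is settled with value $0$, and it is white otherwise. In particular, the state of a settled node is final at time $t$. An unsettled node may adopt a type later, and we will account for this.

\emph{Step 1: Two opposite signs.} In each slot, either all $\xi_h$ vanish, or one is $+1$, one is $-1$ and the others vanish. Thus $f$ applied to the other hubs in the slot of $h$ gives $-\xi_h$. Next, $f(y,f(y,y'))$ equals $y$ if $y\ne0$, and equals $y'$ otherwise. Order the hubs and iterate this operation. This produces the first nonzero entry $\rho$ of $(\xi_h)$, which exists since $S\ne T$. Doing the same with $(-\xi_h)$ produces $-\rho$.

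\emph{Step 2: Inputs.} We build two copies of one \emph{engine}, with \emph{sign} $s=\rho$ and $s=-\rho$, respectively. A \emph{cell} is a set of nodes in one layer, each labeled $0$ or $1$. It \emph{holds the bit $b$ with sign $s'$} if all its nodes are settled, exactly one has nonzero value, and this node has label $b$ and value $s'$.

For each engine, each hub $h$ and each of the two choices $y=\xi_h$ and $y=-\xi_h$, form a cell of two nodes:
\[
f(s,f(-s,y))\ \text{ with label }1,\qquad f(s,-y)\ \text{ with label }0 .
\]
Their values are $(s,0)$ if $y=s$, and $(0,s)$ if $y\in\{0,-s\}$. Both nodes have $s$ as an argument, so the cell holds $\ind{y=s}$ with sign $s$. We also give each engine two \emph{clock} nodes, $f(s)=s$ and $f(-s)=-s$. Subdividing an edge does not change values. We can therefore arrange the nodes built so far in a layered graph $F$ of polynomial size, whose last layer consists exactly of these cells and clocks. Note that the engine whose sign is $+1$ receives the indicator vectors of $S\setminus T$ and $T\setminus S$, in this order.

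All nodes of the last layer of $F$ are settled, so later layers have no influence on $F$. The final state of $F$, including late adoptions, can thus be computed from $(S\setminus T,T\setminus S)$ by running the diffusion on $F$ alone. Let $\phi(S,T)$ be $M|S\setminus T|$ plus the final number of nodes of type $A$ in $F$. Then $0\le\phi\le\Phi:=Mk+|V(F)|$.

\emph{Step 3: Gates.} Construct in polynomial time a Boolean circuit that maps $(S\setminus T,T\setminus S)$ to the bits
\begin{align}
&\ind{w(S,T)\ge j},&& j\in[K],\label{eq:out1}\\
&\ind{\Phi-\phi(S,T)\ge j},&& j\in[\Phi].\label{eq:out2}
\end{align}
By adding copy gates, we may assume that the inputs form level $0$, that every gate of level $t$ has two arguments (possibly equal) in level $t-1$, and that all outputs are in the last level, whose index is even.

In each engine, level $0$ consists of the cells of Step~2, and the two clocks are continued as paths through all levels. Consider a gate of level $t$ that computes a function $\omega$ of the bits held by cells $I$ and $I'$. Its cell has four nodes $v_{\alpha\beta}$, $\alpha,\beta\in\{0,1\}$. The node $v_{\alpha\beta}$ has label $\omega(\alpha,\beta)$ and is joined to
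\begin{itemize}
\item the nodes of $I$ whose label is not $\alpha$,
\item the nodes of $I'$ whose label is not $\beta$,
\item the clock node of level $t-1$ with value $(-1)^ts$.
\end{itemize}
Suppose $I$ and $I'$ hold $\alpha^*$ and $\beta^*$ with sign $(-1)^{t-1}s$. The only nonzero argument of $v_{\alpha^*\beta^*}$ is the clock, while each of the other three nodes has arguments of both signs. So the new cell holds $\omega(\alpha^*,\beta^*)$ with sign $(-1)^ts$. By induction, the output cells hold the outputs of the circuit with sign $s$.

\emph{Step 4: Payments.} In each engine, attach a prize path to each output \eqref{eq:out1}, and a path of one node to each output \eqref{eq:out2}. The first node of the path is joined to the nodes of label $1$ in the output cell. If the bit is $1$, the whole path adopts $s$. Otherwise these nodes of the cell are gray and the path stays white.

Only the engine of sign $+1$ pays $A$. It pays $\Lambda w(S,T)$ nodes through \eqref{eq:out1} and $\Phi-\phi(S,T)$ nodes through \eqref{eq:out2}. In $F$, player $A$ has $\phi(S,T)-M|S\setminus T|$ nodes. Finally, each cell or clock node of positive level occurs in the two engines with opposite signs, and its two copies together contain exactly one node of type $A$. If $E_0$ is the number of such pairs, (ii) holds with $E=E_0+\Phi$.
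\end{proof}

\subsection{Enforcing Legal Play}
Cut the prize paths into \emph{segments} $Z_1,\ldots,Z_M$ of $L$ consecutive nodes each. We obtain $\G$ from $\Gamma$ by the following additions.
\begin{itemize}
\item For each $j\in[M]$ and each test $J$, a \emph{guard} $\gamma_{J,j}$ is joined to all nodes of $J\cup Z_j$.
\item For each $j\in[M]$ and each hub $h$, a \emph{relay} is joined to $h$ and to all guards of index $j$. The segment, guards and relays of index $j$ form the \emph{district} $D_j$.
\item For each $(j,j')\in[M]^2$, a \emph{connector} is joined to all nodes of $D_j\cup D_{j'}$ and to all nodes of $\Gamma$ outside the prize paths.
\item The hubs and connectors are made into one clique.
\end{itemize}
For any two nodes, some connector is equal or adjacent to each of them, so $\G$ has diameter two. The number $n_0$ of nodes outside the prize paths is polynomial and independent of $L$. We set $L=n_0/\eta$. Since $n=n_0+ML$,
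\begin{equation}\label{eq:sizes}
n_0\le\eta n,\qquad \frac{(1-\eta)n}{2K}\le\Lambda\le\frac{n}{2K}.
\end{equation}

\begin{lemma}\label{lem:legal}
If $S\ne T$ are legal, then $U(S,T)=E+\Lambda w(S,T)$ in $\G$. Moreover, $0\le E\le\eta n$.
\end{lemma}
\begin{proof}
Both types occur among the hubs at time $0$. Hence all connectors and all unseeded hubs are gray at time $1$. At the same time the relays of $S\setminus T$ adopt $A$, and those of $T\setminus S$ adopt $B$. By (T1), a guard is adjacent to exactly one hub of $S$ and one hub of $T$. If these differ, it is gray at time $1$. If they coincide, it is white at time $1$, when it has relays of both types as neighbors, and so it is gray at time $2$. The remaining relays never have a neighbor with a type.

Thus the nodes of $\Gamma$ adopt exactly as in Lemma~\ref{lem:core}, and $A$ gains $M|S\setminus T|$ relays in addition. This proves the formula. It also shows that $E$ counts the nodes of type $A$ outside the prize paths, so $0\le E\le n_0$.
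\end{proof}

\begin{lemma}\label{lem:illegal}
Let $S$ be legal and $T$ illegal. Then $U(T,S)\le2\eta n$. If also $S\cap T=\emptyset$, then $U(S,T)\ge(1-2\eta)n$.
\end{lemma}
\begin{proof}
Let $A$ play $S$ and $B$ play $T$. Call $Z_j$ \emph{spoiled} if $T$ contains a node of $D_j$ or a connector joined to $D_j$. At most $2k$ segments are spoiled. Call a segment \emph{good} if it is not the first on its path and neither it nor a segment next to it is spoiled. At most $6k+2K\le\eta M$ segments are not good. By \eqref{eq:sizes}, the good segments contain at least $(1-\eta)ML\ge(1-2\eta)n$ nodes.

Let $v$ lie in a good segment $Z_j$. Since $L\ge2$, neither $v$ nor a path neighbor of $v$ is a seed or adjacent to a seed. These nodes are therefore white at time $1$. By (T2), $T$ misses some test $J$. The guard $\gamma_{J,j}$ is not in $T$ and has no neighbor in $T$, but by (T1) it has a neighbor in $S$. So it adopts $A$ at time $1$, and $v$ has type $A$ or is gray at time $2$. This proves the first claim.

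If $S\cap T=\emptyset$, every guard and connector has a neighbor of type $A$ at time $0$. Those adjacent to $v$ are not in $T$, so they never have type $B$. Hence $v$ adopts $A$ at time $2$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:sim}
Given a circuit game $u$ on $[q]^\ell$ with payoffs in $[K]$, and integers $m\ge1$ and $1/\eps\ge2$, the network $\G$ of diameter two can be built in time polynomial in the size of the game, $m$ and $1/\eps$. The diffusion game on $\G$ with budget $k=\ell m$ has the following properties.
\begin{itemize}
\item[(a)] Every equilibrium $(\mu,\nu)$ uses only legal sets. Its image $(\pi\mu,\pi\nu)$ is an $\eps^m$-equilibrium of $u$, and
\[
\left|\frac{W(\mu,\nu)}{n}-\frac{u(\pi\mu,\pi\nu)+u(\pi\nu,\pi\mu)}{2K}\right|\le2\eps .
\]
\item[(b)] Every equilibrium of $u$ is the image of an equilibrium of the diffusion game with the same support sizes.
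\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{eq:meet}, \eqref{eq:sizes} and Lemmas~\ref{lem:legal} and~\ref{lem:illegal}, for every $x\in X$,
\begin{equation}\label{eq:safe}
U(\sigma_x,T)\ge\begin{cases}(1-3\eta)n&\text{if $T$ is illegal,}\\ (1-\eta)\Lambda\ge \frac{n}{4K}&\text{if $T$ is legal.}\end{cases}
\end{equation}
Let $(\mu,\nu)$ be an equilibrium, and let $\alpha$ and $\beta$ be the probabilities of illegal play under $\mu$ and $\nu$. By symmetry assume $\alpha\ge\beta$, and suppose that $\alpha>0$. An illegal set in the support of $\mu$ earns at most $\beta n+(1-\beta)2\eta n$ by Lemma~\ref{lem:illegal}. It earns at least as much as $\sigma_x$, so
\[
\beta(1-3\eta)+\frac{1-\beta}{4K}\le\beta+2\eta(1-\beta).
\]
Hence $1-\beta\le12K\eta\le\frac14$, and $\alpha\ge\beta\ge\frac34$. Applying \eqref{eq:safe} to both players now gives $W(\mu,\nu)\ge\frac32(1-3\eta)n>n$, which is impossible. Therefore $\alpha=\beta=0$.

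For legal $S,T$, Lemma~\ref{lem:legal} and $U(S,S)=0$ give
\begin{equation}\label{eq:upper}
U(S,T)\le E+\Lambda u(\pi(S),\pi(T)),
\end{equation}
with equality if $(S,T)$ is readable. The right side is at most $n\le4K\Lambda$. By \eqref{eq:read}, for every $x\in X$ and every $S$ in the support of $\mu$,
\begin{align*}
E+\Lambda u(\pi(S),\pi\nu)&\ge U(S,\nu)\ge U(\sigma_x,\nu)\\
&\ge E+\Lambda\big(u(x,\pi\nu)-\eps^m\big).
\end{align*}
The same holds for the other player, so the image is an $\eps^m$-equilibrium. Taking $x=\pi(S)$ and averaging over $S$ shows that $U(\mu,\nu)$ is within $\Lambda\eps^m$ of $E+\Lambda u(\pi\mu,\pi\nu)$. By \eqref{eq:sizes}, $U(\mu,\nu)/n$ is then within $\eps/2+2\eta\le\eps$ of $u(\pi\mu,\pi\nu)/(2K)$. Adding the estimates for the two players proves (a).

For (b), take an equilibrium of $u$. Let $A$ encode its strategies with tag $1$ in every slot, and $B$ with tag $2$. All pairs that occur are readable, so \eqref{eq:upper} is an equality for them. By \eqref{eq:upper}, no legal deviation is profitable. An illegal deviation earns at most $2\eta n<\Lambda$, while each player already has at least $\Lambda$.
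\end{proof}

\section{Hardness of Making a Decision on Equilibrium Welfare}\label{sec:hard}
In this section we design circuit games whose approximate equilibria carry out an exponentially long computation. We need small integer payoffs, tolerance to error and a large welfare gap all at once, so we give the reductions in full. They combine known devices. A hide-and-seek game forces nearly uniform play \cite{althofer}, \cite{dgp}, \cite{cdt}, and a mixed strategy then records a truth assignment or a computation \cite{cs}, \cite{sv}, \cite{io}.

Fix $\eps\le\frac12$ with $1/\eps$ a positive integer, and let $K=13/\eps$ and $N=2^r$. In a \emph{labeling game}, a strategy $(g,b,e,z)$ consists of a \emph{site} $g\in[N]$, a \emph{label} $b$ from a set of two or four labels, a \emph{guess} $e\in[N]$ and a \emph{flag} $z\in\{0,1\}$. Its payoff against $(g',b',e',z')$ is
\begin{align}
u={}&6+\ind{e=g'}-5\cdot\ind{e'=g}+\lambda(g,b;g',b')\notag\\
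&+\zeta(z;g',b')+(K-13)z'.\label{eq:label}
\end{align}
Here $\lambda$ and $\zeta$ take values in $\{0,1,2,3\}$, and we require
\begin{equation}\label{eq:local}
\sum_{g'}\max_{b'}\lambda(g,b;g',b')\le4\quad\text{for all }g,b.
\end{equation}
Thus $u\in[K]$. Against a fixed opponent, the choices of $(g,b)$, $e$ and $z$ contribute separate summands. The last term of \eqref{eq:label} does not affect best responses, but it controls the welfare.

\begin{lemma}\label{lem:uniform}
Let $\delta\le1/(20N^2)$. In a $\delta$-equilibrium of a labeling game, each player chooses each site with probability between $0.95/N$ and $1.05/N$.
\end{lemma}
\begin{proof}
Let $P\ge1/N$ be the largest probability that either player gives to a site, and suppose the first player attains it. Let $p_g$ be the probability that the first player chooses site $g$, and $\kappa_g$ the probability that the second player guesses $g$. Let $Q=\{g:\kappa_g>0\}$. Every $g\in Q$ is a nearly optimal guess, so $p_g\ge P-\delta>0$. Hence $|Q|\le1/(P-\delta)$, and some $g_1\in Q$ has $\kappa_{g_1}\ge P-\delta$.

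Suppose there is a site $g_0\notin Q$. The first player uses a strategy with site $g_1$. By \eqref{eq:local}, replacing $g_1$ by $g_0$ in this strategy gains at least $5(P-\delta)-4P>\delta$, a contradiction. Thus $Q=[N]$ and $P\le1/N+\delta$. Every site probability of either player is then at least $1-(N-1)P\ge1/N-N\delta$.
\end{proof}

We use two standard complete problems \cite[Sec.~20.1]{papa}. In \emph{succinct circuit value}, each gate $g\in[N]$ has a set $\mathrm{In}(g)$ of at most two gates of smaller index, and $g$ has value $1$ exactly when no gate of $\mathrm{In}(g)$ has value $1$. Given a Boolean circuit that computes $\mathrm{In}(\cdot)$, deciding the value of gate $N$ is EXP-complete. (This is the usual tableau circuit, written with NOR gates.) In \emph{succinct 3SAT}, the variables and clauses of a 3-CNF formula are together indexed by $[N]$, and a Boolean circuit tells which indices are clauses and lists their three literals. Deciding satisfiability is NEXP-complete.

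\begin{theorem}\label{thm:main}
Consider the two-player diffusion game over networks of diameter two, with the budget as part of the input, and fix $\tau\in(0,\frac12)$.
\begin{itemize}
\item[(i)] It is EXP-hard to distinguish instances in which every equilibrium has welfare at least $(1-\tau)n$ from those in which every equilibrium has welfare at most $\tau n$.
\item[(ii)] Deciding whether some equilibrium has at least a given welfare is NEXP-complete. It is NEXP-hard even to distinguish instances with an equilibrium of welfare at least $(1-\tau)n$ from those in which every equilibrium has welfare at most $\tau n$.
\item[(iii)] There are a constant $c>0$ and arbitrarily large instances in which, in every equilibrium, each player uses at least $2^{n^c}$ seed sets.
\end{itemize}
\end{theorem}
\begin{proof}
Take $\eps\le\tau/3$. The strategy set of a labeling game can be identified with $[2]^\ell$, where $\ell\le2r+3$. We apply Theorem~\ref{thm:sim} with $m=2r+5$, so that $\delta=\eps^m\le1/(20N^2)$. If $\lambda$ and $\zeta$ are given by circuits, this takes time polynomial in $r$ and their sizes. The image of each equilibrium of the diffusion game is a $\delta$-equilibrium, to which Lemma~\ref{lem:uniform} applies. If both flags are surely $1$ in the image, both payoffs in \eqref{eq:label} are at least $(1-\eps)K$, and so $W\ge(1-\tau)n$. If both are surely $0$, the payoffs are at most $\eps K$, and so $W\le\tau n$.

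(i) Given an instance of succinct circuit value, use labels $0,1$ and set
\begin{align*}
\lambda(g,1;g',b')&=\ind{g'=g},\\
\lambda(g,0;g',b')&=2\cdot\ind{g'\in\mathrm{In}(g),\ b'=1},\\
\zeta(z;g',b')&=\ind{g'=N,\ b'=z}.
\end{align*}
We claim that in a $\delta$-equilibrium both players always label a gate with its value. Assume this for all gates before $g$. At site $g$, the expected $\lambda$-term of label $1$ lies between $0.95/N$ and $1.05/N$. That of label $0$ is zero if $g$ has value $1$, and at least $1.9/N$ otherwise. In both cases the wrong label loses more than $\delta$, which proves the claim. The flag equal to the value of gate $N$ now has an expected $\zeta$-term of at least $0.95/N$, and the other flag has zero. So both flags surely equal that value.

(ii) Given an instance of succinct 3SAT, use labels $0,1,2,3$. At a variable $g$, an odd label means ``true'', an even label means ``false'', and $\lambda(g,b;g',b')=3\cdot\ind{g'=g}$. At a clause $g$, set $\lambda(g,0;g',b')=2\cdot\ind{g'=g}$. For $j\in\{1,2,3\}$, set $\lambda(g,j;g',b')=3$ if $g'$ is the variable of the $j$th literal of $g$ and $b'$ makes this literal true, and $0$ otherwise. Finally, let
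\begin{align*}
\zeta(1;g',b')&=\ind{g'=1},\\
\zeta(0;g',b')&=2\cdot\ind{g'\text{ is a clause},\ b'=0}.
\end{align*}

Suppose the formula has a satisfying assignment. Let both players choose site and guess uniformly, label variables according to the assignment, label each clause with the position of a true literal, and use flag $1$. The two terms involving guesses are unchanged by any deviation. The expected $\lambda$-term is $3/N$, which is the maximum possible, and flag $1$ earns $1/N$ against $0$ for flag $0$. This is an equilibrium, and Theorem~\ref{thm:sim}(b) lifts it to one with $W\ge(1-\tau)n$.

Suppose the formula is unsatisfiable, and consider either player in a $\delta$-equilibrium. Give each variable the truth value that the opponent is more likely to use at that site, breaking ties arbitrarily. Some clause $g$ is false under this assignment. At $g$, each of the labels $1,2,3$ has an expected $\lambda$-term of at most $\frac32\cdot1.05/N<1.6/N$, while label $0$ has at least $1.9/N$. So the player always labels $g$ with $0$. Since each player has such a clause, flag $0$ earns at least $1.9/N$ for both, while flag $1$ earns at most $1.05/N$. Both flags are therefore surely $0$.

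For membership in NEXP, write out the payoff matrix, which has exponential size. Guess the two supports, and test the resulting linear system for feasibility.

(iii) Take $\lambda=\zeta=0$. Then $r\le n\le r^{O(1)}$, and by Lemma~\ref{lem:uniform} each player uses all $2^r$ sites.
\end{proof}

\begin{remark}
Part (i) and the time hierarchy theorem give a constant $c>0$ for which no deterministic algorithm running in time $2^{n^c}$ can estimate the welfare of an equilibrium to within $0.48n$. This holds even if the algorithm is free to choose the equilibrium. By part (ii) and Proposition~\ref{prop:dist}, the welfare problem has no polynomial-time many-one reduction to that of distance games unless $\mathrm{NEXP}=\Sigma_2^p$.
\end{remark}

\begin{remark}
Accuracy matters in Theorem~\ref{thm:main}. If a deviation may gain up to $\eps n$, then sampling \cite{lmm} gives approximate equilibria with $O(k\log n/\eps^2)$ seed sets. We do not claim exponential hardness at that accuracy.
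\end{remark}

\section{Pure Equilibria and Single Seed Placement}\label{sec:pure}
In this section we apply Theorem~\ref{thm:sim} to the two restrictions that are most common in the literature.

\begin{theorem}
With the budget as part of the input, deciding whether the two-player diffusion game has a pure equilibrium is $\Sigma_2^p$-complete, even over networks of diameter two.
\end{theorem}
\begin{proof}
Membership holds since $U$ is computable in polynomial time. For hardness, consider a sentence $\exists\alpha\forall\beta\,\psi(\alpha,\beta)$, where $\psi$ is a Boolean formula and $\alpha,\beta$ are nonempty strings of bits. A strategy is a triple $x=(\alpha_x,\hat\alpha_x,\beta_x)$. Say that $x$ \emph{refutes} $y$ if $\hat\alpha_x=\alpha_y$ and $\psi(\alpha_y,\beta_x)$ is false, and let
\[
u(x,y)=2+\ind{x\text{ refutes }y}-\ind{y\text{ refutes }x}.
\]
If $\alpha^*$ witnesses the sentence, any profile with $\alpha_x=\alpha_y=\alpha^*$ is an equilibrium. Conversely, nobody is refuted in a pure equilibrium, since a refuted player gains by changing the first component alone. Then $\alpha_y$ is a witness, since otherwise the first player gains by changing $(\hat\alpha_x,\beta_x)$.

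Apply Theorem~\ref{thm:sim} with $m=1$ and $\eps=\frac12$. Payoffs are integers, so a pure $\frac12$-equilibrium of $u$ is exact. By (a) and (b), the diffusion game has a pure equilibrium if and only if $u$ has one.
\end{proof}

\begin{theorem}
For two players with one seed each, over networks of diameter two, finding a mixed equilibrium is PPAD-complete. Deciding whether some mixed equilibrium has at least a given welfare is NP-complete, and the gap problem of Theorem~\ref{thm:main}(ii) is NP-hard.
\end{theorem}
\begin{proof}
The $n\times n$ payoff matrix is computable in polynomial time, which gives both memberships. For hardness we use Theorem~\ref{thm:sim} with $\ell=m=1$, so that $k=1$.

Finding a $(1/d)$-approximate Nash equilibrium of a $d\times d$ bimatrix game $(P,Q)$ with entries in $[0,1]$ is PPAD-hard \cite{cdt}. On the strategy set $[d]\times[d]$, identified with $[d^2]$, let
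\[
u\big((i,j),(i',j')\big)=1+\lfloor2dP_{ij'}\rfloor+\lfloor2dQ_{i'j}\rfloor ,
\]
and take $\eps=\frac12$. An equilibrium of the diffusion game yields a $\frac12$-equilibrium of $u$. The first player's distribution of $i$ and the second player's distribution of $j'$ form a $\frac12$-equilibrium of $(\lfloor2dP\rfloor,\lfloor2dQ\rfloor)$. Rounding changes payoff differences by less than $1$, so they form a $(1/d)$-equilibrium of $(P,Q)$.

For NP-hardness, use the labeling game in the proof of Theorem~\ref{thm:main}(ii) for an explicitly given formula. Now $N$ is polynomial, so the strategy set can be identified with $[q]$ for $q=8N^2$. Apply Theorem~\ref{thm:sim} with $\min\{\eps,1/(20N^2)\}$ in place of $\eps$. The rest of that proof is unchanged.
\end{proof}

\section{Conclusion}\label{sec:concl}
We have shown that equidistant nodes allow the two-player diffusion game to simulate circuit games over networks of diameter two. When the budget is part of the input, this makes the welfare of exact mixed equilibria EXP-hard to estimate and can force supports of size $2^{n^{\Omega(1)}}$. Distance games, which bound the utilities from both sides, always have equilibria of polynomial support. The same simulation determines the complexity of pure equilibria with seed sets, and of mixed equilibria with single seeds.

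Our networks contain large cliques, and a natural next problem is the complexity over planar networks or networks of bounded degree. The Appendix shows that bounded degree limits the welfare gap, but it does not exclude hardness of computing the exact equilibrium utilities.

\begin{thebibliography}{99}
\bibitem{kkt} D. Kempe, J. Kleinberg, and \'E. Tardos, ``Maximizing the spread of influence through a social network,'' in \emph{Proc. KDD}, 2003.
\bibitem{gk} S. Goyal and M. Kearns, ``Competitive contagion in networks,'' in \emph{Proc. STOC}, 2012.
\bibitem{tam} V. Tzoumas, C. Amanatidis, and E. Markakis, ``A game-theoretic analysis of a competitive diffusion process over social networks,'' in \emph{Proc. WINE}, 2012.
\bibitem{afpt} N. Alon, M. Feldman, A. D. Procaccia, and M. Tennenholtz, ``A note on competitive diffusion through social networks,'' \emph{Inf. Process. Lett.}, vol. 110, 2010.
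\bibitem{sm} L. Small and O. Mason, ``Nash equilibria for competitive information diffusion on trees,'' \emph{Inf. Process. Lett.}, vol. 113, 2013.
\bibitem{ths} R. Takehara, M. Hachimori, and M. Shigeno, ``A comment on pure-strategy Nash equilibria in competitive diffusion games,'' \emph{Inf. Process. Lett.}, vol. 112, 2012.
\bibitem{bft} L. Bulteau, V. Froese, and N. Talmon, ``Multi-player diffusion games on graph classes,'' arXiv:1412.2544.
\bibitem{enomoto} H. Enomoto, M. Hachimori, S. Nakamura, M. Shigeno, Y. Tanaka, and M. Tsugami, ``Pure-strategy Nash equilibria on competitive diffusion games,'' \emph{Discrete Appl. Math.}, vol. 244, 2018.
\bibitem{fukuzono} N. Fukuzono, T. Hanaka, H. Kiya, and H. Ono, ``The existence of a pure Nash equilibrium in the two-player competitive diffusion game on graphs having chordality,'' \emph{Discrete Appl. Math.}, 2022.
\bibitem{jv} J. Janssen and C. Vautour, ``Finding safe strategies for competitive diffusion on trees,'' \emph{Internet Math.}, vol. 11, 2015.
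\bibitem{eb} S. R. Etesami and T. Ba\c{s}ar, ``Complexity of equilibrium in diffusion games on social networks,'' arXiv:1403.3881.
\bibitem{ito} T. Ito, Y. Otachi, T. Saitoh, H. Satoh, A. Suzuki, K. Uchizawa, R. Uehara, K. Yamanaka, and X. Zhou, ``Computational complexity of competitive diffusion on (un)weighted graphs,'' arXiv:1412.3334.
\bibitem{dt} C. D\"urr and N. K. Thang, ``Nash equilibria in Voronoi games on graphs,'' in \emph{Proc. ESA}, 2007.
\bibitem{fks} J. Feigenbaum, D. Koller, and P. Shor, ``A game-theoretic classification of interactive complexity classes,'' in \emph{Proc. Structure in Complexity Theory}, 1995.
\bibitem{sv} G. R. Schoenebeck and S. Vadhan, ``The computational complexity of Nash equilibria in concisely represented games,'' \emph{ACM Trans. Comput. Theory}, vol. 4, no. 2, 2012.
\bibitem{io} E. Ianovski and L. Ong, ``The complexity of decision problems about equilibria in two-player Boolean games,'' \emph{Artif. Intell.}, 2018.
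\bibitem{mr} P. Montealegre and M. R\'ios-Wilson, ``The two-dimensional majority rule is P-complete,'' arXiv:2610.04311.
\bibitem{lmm} R. J. Lipton, E. Markakis, and A. Mehta, ``Playing large games using simple strategies,'' in \emph{Proc. EC}, 2003.
\bibitem{althofer} I. Alth\"ofer, ``On sparse approximations to randomized strategies and convex combinations,'' \emph{Linear Algebra Appl.}, vol. 199, 1994.
\bibitem{dgp} C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou, ``The complexity of computing a Nash equilibrium,'' \emph{SIAM J. Comput.}, vol. 39, 2009.
\bibitem{cdt} X. Chen, X. Deng, and S.-H. Teng, ``Settling the complexity of computing two-player Nash equilibria,'' \emph{J. ACM}, vol. 56, 2009.
\bibitem{cs} V. Conitzer and T. Sandholm, ``New complexity results about Nash equilibria,'' \emph{Games Econ. Behav.}, vol. 63, 2008.
\bibitem{papa} C. H. Papadimitriou, \emph{Computational Complexity}. Addison-Wesley, 1994.
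\end{thebibliography}

\appendices
\section{Social Welfare over Networks of Bounded Degree}
In this appendix we adapt the degree bound of \cite[Theorem 4]{eb}, which concerns pure equilibria with single seeds, to mixed equilibria with seed sets.

\begin{proposition}
If $\G$ is connected with maximum degree $\Delta\ge1$, then every equilibrium of the two-player diffusion game with budget $k$ has welfare at least $(n-2k)/\Delta$.
\end{proposition}
\begin{proof}
Suppose $B$ draws $T$ from $\nu$. Let $A$ draw $S'$ from $\nu$ independently, and form $S$ by moving each seed of $S'$ to a uniformly random neighbor. If $S'$ is empty, let $S$ be any single node. By symmetry, each node $v$ satisfies $d(v,S')\le d(v,T)$ with probability at least $\frac12$. Hence the expected number of nodes with $1\le d(v,S')\le d(v,T)$ is at least $n/2-k$. Given $S'$ and $T$, each such node has $d(v,S)<d(v,S')$ with probability at least $1/\Delta$, and then it adopts $A$ by Lemma~\ref{lem:dist}. So $A$ earns at least $(n/2-k)/\Delta$ in equilibrium, and the same holds for $B$.
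\end{proof}

In particular, if $k\le n/4$, an equilibrium of welfare at most $\tau n$ requires $\Delta\ge1/(2\tau)$.

\end{document}
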